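# Nearly Optimal Confidence Bands for Bounded Regression Functions under Any Finite System of Derivative Sign Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Economic models often fix the signs of several partial derivatives of a regression function and leave their magnitudes open. This paper determines, up to logarithmic factors, how precisely the function can be inferred from any finite system of such signs, in any dimension $d$. The function and the sub-Gaussian scale of the errors have known bounds. The covariates have an unknown density bounded away from zero on a cube. If every covariate carries a restriction on one of its own derivatives, a band with finite sample coverage and no smoothness input has expected average width at most $n^{-1/(2+\tau)}$, up to logarithms, at every function in the model. The index $\tau$ is computed by linear programming. With Gaussian errors and a bounded design density, no honest interval is of smaller order at a smooth function that satisfies all the constraints with a margin, and the own-derivative condition is necessary for honest intervals to shrink. Restrictions on cross derivatives are therefore insufficient alone but valuable in combination. Adding supermodularity to monotonicity improves the rate from $n^{-1/(d+2)}$ to $n^{-2/(d+4)}$.

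JEL Classifications: C12, C14.
Keywords: Shape restrictions, Honest confidence bands, Supermodularity, Mixed derivatives, Random design.

## 1 Introduction

A shape restriction is a qualitative statement about an unknown function. Monotonicity, diminishing returns and complementarity are statements of this kind, and each signs a partial derivative. Applications usually supply several at once (see Chetverikov, Santos & Shaikh (2018) for a survey). This paper asks how much a given list of signs reveals about a regression function. The measure used is the width of an *honest* confidence band, one whose coverage holds at every function in the model.

Beresteanu (2007) treats all such lists in one framework. He finds that the restrictions leave the rate of estimation over a smoothness class unchanged, and he therefore approximates their value by the volume of a polytope of constraints. For inference the situation is different. A smoothness class requires numerical bounds on derivatives, and the data cannot supply them (Low (1997), Armstrong & Kolesár (2018)). Signs can replace these bounds, and then the list of signs determines the rate.

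This use of signs is well understood for monotonicity and convexity. Hengartner & Stark (1995) and Dümbgen (2003) construct honest bands in one dimension. Cai, Low & Xia (2013) give intervals that are optimal up to a constant at each function. The closest work is Datta, Mukherjee & Sen (2024), who extend Dümbgen's bands to multivariate monotone and convex functions in Gaussian white noise. Their method requires two kernels whose biases have known signs, and they exhibit such kernels for these two classes. Kwon & Kwon (2020) and Deng, Han & Zhang (2021) study intervals under multivariate monotonicity. For particular restrictions on cross derivatives, bounds on estimation risk are given by Hütter, Mao, Rigollet & Robeva (2020), Fang, Guntuboyina & Sen (2021) and Ki & Guntuboyina (2025).

This paper solves the inference problem, up to logarithms, for every finite system of signs. The regression function has a known bound, the errors have a known sub-Gaussian scale, and the design density is bounded below. The lower bounds assume Gaussian errors and a design density bounded above. There are three findings. First, honest intervals can shrink exactly when each covariate has a restriction that involves it alone. Second, the optimal width is then $n^{-1/(2+\tau)}$, where $\tau$ depends on which derivatives are signed and not on the signs. Third, a single band attains this width on average at every function in the model, continuous or not. In the interior of the support the same band adapts to the unknown size of each signed derivative.

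Two obstacles have to be overcome. The first is to find kernels with signed bias that use all the restrictions together. The second is that continuous covariates do not form the lattice on which cross differences are defined (Beresteanu (2007, footnote 1)), and a rough unknown design density prevents direct estimation of kernel averages. It turns out that scattered data cost at most a logarithmic factor. The construction borrows three ideas: the tensor decomposition of Smolyak (1963), the optimized affine rules of Donoho (1994) and Armstrong & Kolesár (2018), and the successive correction with fresh subsamples that Gross (2011) introduced for matrix recovery.

Section 2 defines the restrictions, the index and the band. Section 3 states the upper and lower bounds and compares familiar restrictions. Section 4 concludes. Appendix A constructs the kernels, and Appendix B contains the remaining proofs.

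## 2 Restrictions on Partial Derivatives and the Confidence Band

Consider the model
$$Y_j=f(X_j)+\varepsilon_j,\qquad X_j\in(0,1)^d,\qquad j=1,\dots,n,\quad n\ge4. \tag{1}$$

**Assumption 1** *Given $X=(X_1,\dots,X_n)$, the errors are independent and $E[e^{t\varepsilon_j}\mid X]\le e^{\sigma^2t^2/2}$ for all $t$, where $\sigma>0$ is known.*

Write $g(X)=(g(X_1),\dots,g(X_n))$. For a multi-index $\alpha$ let $S(\alpha)=\{i:\alpha_i>0\}$ and $h^\alpha=\prod_{i\in S(\alpha)}h_i^{\alpha_i}$. Smooth means infinitely differentiable. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the total variation norm of a measure.

### 2.1 Systems of restrictions

**Definition 1** *A **system of restrictions** is a finite nonempty set $A$ of nonzero multi-indices with a sign $s_\alpha\in\{-1,1\}$ for each $\alpha\in A$. It is **anchored** if for every $i$ there is an $\alpha\in A$ with $S(\alpha)=\{i\}$.*

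For an open box $O$, let $\mathcal F_0(O)$ be the set of smooth functions $g$ on $O$ with
$$|g|\le1,\qquad s_\alpha\partial^\alpha g\ge0\quad\text{for all }\alpha\in A.$$
The known bound on the function is thus normalized to one. Put $\mathcal F_0=\mathcal F_0((0,1)^d)$. The parameter space $\mathcal F$ consists of the Borel functions on $(0,1)^d$ that can be approximated arbitrarily well on each finite set by members of $\mathcal F_0$.

By shrinking the domain and mollifying, one sees that $\mathcal F$ contains every continuous function bounded by one whose finite differences have the prescribed signs. It can also contain functions with jumps. No bound is placed on any derivative.

### 2.2 Admissible shapes

Suppose that $s_\alpha\partial^\alpha f$ has size $L_\alpha$. Add to $f$ a bump of height $a$ with side lengths $h_1,\dots,h_d$, where $h_i=1$ stands for a bump that does not depend on $x_i$. If $h_i=1$ for some $i\in S(\alpha)$, then $\partial^\alpha f$ does not change. Otherwise it changes by about $a/h^\alpha$, so its sign survives when $h^\alpha$ exceeds a multiple of $a/L_\alpha$.

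**Definition 2** *Let $\theta\in(0,\infty]^A$. A shape $h\in[0,1]^d$ is **$\alpha$-admissible** if $h_i=1$ for some $i\in S(\alpha)$, or if $h^\alpha\ge\theta_\alpha$. It is **admissible** if this holds for every $\alpha\in A$. Set*
$$v(\theta)=\inf\{h_1\cdots h_d:\ h\in(0,1]^d\text{ is admissible}\}.$$
*For $L\in[0,\infty)^A$ write $a/L=(a/L_\alpha)_{\alpha\in A}$, with $a/0=\infty$, and define*
$$r_n(L)=\sup\{a\in(0,1]:\ na^2v(a/L)\le1\}. \tag{2}$$

Up to constants, $r_n(L)$ is the height of the tallest bump that respects the restrictions and cannot be detected. It is nondecreasing in $L$. Since $v$ is nondecreasing and at most one, (2) gives, for $c\ge1$,
$$r_n(L)\ge n^{-1/2},\qquad r_n(cL)\le c\,r_n(L),\qquad r_{n/c}(L)\le\sqrt c\,r_n(L). \tag{3}$$
Raising the entries of $L$ that are below $1/n$ to $1/n$ does not change $r_n(L)$, because for $a\ge n^{-1/2}$ the corresponding thresholds exceed one in both cases.

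**Definition 3** *The **index** of the system is $\tau=\max_I\tau_I$, where $I$ ranges over the subsets of $\{1,\dots,d\}$ and*
$$\tau_I=\sup\Big\{\sum_{i\in I}u_i:\ u\in[0,\infty)^I,\ \ \sum_{i\in I}\alpha_iu_i\le1\text{ for all }\alpha\in A\text{ with }S(\alpha)\subset I\Big\}. \tag{4}$$

The index is finite exactly when the system is anchored. Substituting $h_i=a^{u_i}$ shows that $v(a,\dots,a)=a^\tau$ for $a<1$. Hence
$$r_n(1,\dots,1)=n^{-1/(2+\tau)}. \tag{5}$$

### 2.3 Constructing the band

Fix a level $1-\gamma$. Let $\mathcal B_n$ be the collection of boxes $\prod_i[k_i2^{-l_i},(k_i+1)2^{-l_i}]$ with integers $l_i,k_i$ such that $2^{l_i}\le n$ and $1\le k_i\le2^{l_i}-2$. For $B\in\mathcal B_n$, let $B^*$ be the open concentric box with doubled sides. Divide each side of $B$ into $n^3$ equal parts, which gives $n^{3d}$ cells.

A *rule* for $B$ assigns to each cell $Q$ two weight vectors $w_Q^+,w_Q^-\in\mathbb R^n$ that vanish at the observations outside $B^*$. Their bias allowances are
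$$b_Q^\pm=\sup\{\pm g(x)-w_Q^\pm\cdot g(X):\ g\in\mathcal F_0(B^*),\ x\in Q\}.$$
Given a critical value $z$, the upper and lower limits on $Q$ are
$$\pm\big(w_Q^\pm\cdot Y+b_Q^\pm+z\|w_Q^\pm\|\big). \tag{6}$$
If the regression function is $g$, the conditional mean of their difference is
$$W_g(Q)=\sum_\pm\big(w_Q^\pm\cdot g(X)+b_Q^\pm+z\|w_Q^\pm\|\big).$$

Rules are evaluated by the criteria
$$J_0=\sup_{g\in\mathcal F_0(B^*)}n^{-3d}\sum_QW_g(Q),\qquad J_L=\sup_{\substack{g\in\mathcal F_0(B^*)\\ |\partial^\alpha g|\le L_\alpha,\ \alpha\in A}}\ \max_QW_g(Q),$$
where $L$ ranges over the vectors whose entries are powers of two in $[1/n,n]$. Each criterion is convex in the weights and does not involve $Y$. For each box and each criterion, select a rule within $1/n$ of the infimum. Taking the first such rule in a fixed list of rules with rational weights makes the selection measurable.

The number $K_n$ of selected weight vectors is known in advance and is at most polynomial in $n$. Set $z=\sigma\sqrt{2\log(2K_n/\gamma)}$. Let $\hat f^+(x)$ be the smallest selected upper limit that applies at $x$, and $\hat f^-(x)$ the largest lower limit, both truncated to $[-1,1]$. Where no limit applies, put $\hat f^\pm=\pm1$. The width of the band is $\hat\Delta=\max(\hat f^+-\hat f^-,0)$.

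**Theorem 1** *Under Assumption 1, for every system of restrictions, every design and every $f\in\mathcal F$,*
$$P\big(\hat f^-(x)\le f(x)\le\hat f^+(x)\text{ for all }x\in(0,1)^d\ \big|\ X\big)\ge1-\gamma .$$

The proof is in Appendix B. Coverage is built into the construction. The substance lies in showing that narrow rules exist.

## 3 Asymptotic Properties

The upper bounds use the first of the following assumptions and the lower bounds use the second.

**Assumption 2** *The $X_j$ are i.i.d. with a density $p\ge p_0>0$ on $(0,1)^d$.*

**Assumption 3** *The $X_j$ are i.i.d. with a density $p\le p_1$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$.*

The band uses neither $p$ nor $p_0$, and $p$ need not be continuous. An interval $\hat I$ is called *honest at $x$* if $P_g(g(x)\in\hat I)\ge1-\gamma$ for all $g\in\mathcal F_0$. Such a competitor may use $p$, and it needs only unconditional coverage at one point.

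### 3.1 Consistency

**Theorem 2** *Let Assumptions 2 and 3 hold and fix $\gamma<1/2$. If the system is anchored, then $\sup_{f\in\mathcal F}E_f\int\hat\Delta\to0$. If it is not anchored, then for every $f\in\mathcal F_0$ with $\sup|f|<1$ there is a $c>0$ such that $E_f|\hat I|\ge c$ for all $n$, all $x$ and all intervals $\hat I$ honest at $x$.*

If no restriction involves $x_i$ alone, an arbitrarily narrow spike in $x_i$ can be added to $f$ without affecting any signed derivative. The theorem says that this is the only obstruction.

### 3.2 Rate of Convergence

The next two theorems are the main results.

**Theorem 3** *Let the system be anchored, let Assumptions 1 and 2 hold, and let $1/n\le\gamma<1$. There is a $k$, depending only on $d$ and $A$, for which the following hold.*

*(a) With $C$ depending only on $d,A,\sigma,p_0$,*
$$\sup_{f\in\mathcal F}E_f\int_{(0,1)^d}\hat\Delta(x)\,dx\le C(\log n)^k\,n^{-1/(2+\tau)}.$$

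*(b) Let $\Omega$ be a compact subset of an open set $O\subset(0,1)^d$, and let $L\in[0,\bar L]^A$. If $f\in\mathcal F$ is smooth on $O$ and $|\partial^\alpha f|\le L_\alpha$ there for all $\alpha\in A$, then*
$$E_f\sup_{x\in\Omega}\hat\Delta(x)\le C(\log n)^k\,r_n(L).$$
*Here $C$ may also depend on $\Omega,O,\bar L$, but not on $L$ or $f$.*

**Theorem 4** *Let Assumption 3 hold, let $\gamma<1/2$ and let $\eta>0$. For any system there is a $c>0$, depending only on $d,A,\sigma,p_1,\gamma,\eta$, for which the following hold.*

*(a) Suppose that $f\in\mathcal F_0$ satisfies $|f|\le1-\eta$ and $s_\alpha\partial^\alpha f\ge L_\alpha\ge0$ on $(0,1)^d$ for all $\alpha\in A$. Then for every $x$ and every interval honest at $x$,*
$$E_f|\hat I|\ge c\,r_n(L).$$

*(b) Every estimator $\hat f$ satisfies $\sup_{f\in\mathcal F_0}E_f\int|\hat f-f|\ge c\,n^{-1/(2+\tau)}$.*

Theorem 4(a) applies to each function separately. If every $s_\alpha\partial^\alpha f$ lies between a fixed fraction of $L_\alpha$ and $L_\alpha$, it matches Theorem 3(b) up to the logarithmic factor. For fixed positive $L_\alpha$ the common rate is $n^{-1/(2+\tau)}$, by (3) and (5), and additional smoothness of $f$ does not improve it.

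Theorem 4(b) shows that honesty costs at most a logarithmic factor relative to worst-case estimation. The midpoint of the band with $\gamma=1/n$ attains the minimax $L_1$ risk up to that factor.

The proof of Theorem 3 runs as follows. Because $|\partial^\alpha g|=s_\alpha\partial^\alpha g$, integration by parts turns a local average of $|\partial^\alpha g|$ into a linear functional of $g$. A bound on smoothing bias can therefore be added to the smoothing kernel itself. Doing this for one restriction after another yields upper and lower kernels made only of pieces with admissible shapes. Replacing their integrals by sample sums leaves an error. That error is in turn bounded by a linear functional, which is treated in the same way with a fresh part of the sample. After $O(\log n)$ repetitions the remainder is negligible. The resulting weights depend on $p$, but only their existence matters, since the selected rules do essentially as well.

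### 3.3 Efficiency

The index puts a value on each combination of restrictions. Table 1 solves (4) in familiar cases. Supermodularity means $\partial_i\partial_jf\ge0$ for all $i\ne j$.

Table 1: Optimal width up to logarithms, $d\ge2$

| Restrictions | $\tau$ | Width |
|---|---|---|
| Supermodularity | $\infty$ | does not shrink |
| Monotonicity | $d$ | $n^{-1/(d+2)}$ |
| Monotonicity and supermodularity | $d/2$ | $n^{-2/(d+4)}$ |
| Concavity in each covariate | $d/2$ | $n^{-2/(d+4)}$ |
| All three | $d/2$ | $n^{-2/(d+4)}$ |
| All $\alpha\in\{0,1\}^d$ of orders $1,\dots,m$, where $m\le d$ | $d/m$ | $n^{-m/(d+2m)}$ |

The first three rows are ranked as in Table 1 of Beresteanu (2007), which is based on volumes for a $3\times3$ grid. For inference the differences are powers of $n$. The table also shows that the value of a restriction depends on what else is assumed. Supermodularity halves the index when it is added to monotonicity, and leaves the index unchanged when it is added to concavity in each covariate. The last row with $m=d$ gives $n^{-1/3}$ in every dimension.

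The maximum over $I$ in Definition 3 is needed. For $d=3$, monotonicity together with $\partial_1\partial_2\partial_3f\ge0$ has $\tau_{\{1,2,3\}}=1$ but $\tau=2$, because the extra restriction says nothing about functions of two covariates.

The bounds are uniform in $L$, so they also describe restrictions that nearly bind. Under monotonicity and supermodularity, let $L_\alpha=1$ for the slopes and $L_\alpha=\epsilon\in[0,1]$ for the cross derivatives. Then (2) gives
$$r_n(L)=\max\big\{n^{-1/3},\ \epsilon^{d/(d+4)}n^{-2/(d+4)}\big\}.$$
When interactions are weak, the band reaches the univariate rate without being told so. Under monotonicity alone, the rate at the same function is $n^{-1/(d+2)}$.

Logarithmic factors cannot be removed altogether, even for intervals at one point.

**Proposition 1** *Let $d=2$ and impose monotonicity and supermodularity. In the setting of Theorem 4(a), with all $L_\alpha$ positive, $E_f|\hat I|\ge c\,n^{-1/3}(\log n)^{2/3}$, where $c>0$ may also depend on $L$.*

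## 4 Concluding Remarks

For a bounded regression function, the signs of partial derivatives support honest inference whenever the system is anchored. The attainable precision is given, up to logarithms, by a family of small linear programs. It can be reached with scattered covariates and without smoothness constants.

Several questions are not settled here. The power of the logarithm in Theorem 3 has not been optimized. The programs that define the band are convex, but they involve suprema over function classes, and no algorithm for them is offered. Theorem 3(b) excludes boundary points, and inference on derivatives of $f$ is not covered.

# Appendix

## A Kernels with Signed Bias

Fix an anchored system and thresholds $\theta_\alpha\in[1/n,\infty)$. Put $\ell=\log n$ and $m=\lceil\log_2n\rceil+1$. In this appendix $C$ denotes constants that depend only on $d$ and $A$, and $x\lesssim y$ means $x\le C\ell^Cy$. All kernels are supported in $[-C,C]^d$. An inequality for $g$ at $x$ therefore requires $g$ to be smooth and to obey the restrictions only on $x+[-C,C]^d$.

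A one-dimensional *atom* of scale $t>0$ is a smooth function supported in $[-Ct,Ct]$, bounded by $C/t$, with derivative bounded by $C/t^2$. An atom of scale $0$ is a multiple, bounded by $C$, of the point mass $\delta$. An atom of *shape* $h$ is a tensor product of atoms of scales $h_1,\dots,h_d$. Only the scales $0$ and $2^{-l}$, $0\le l\le m+1$, are used.

Fix an even smooth $\psi\ge0$ with compact support and $\psi\ge1$ on $[-2,2]$. Write $\psi_t=\psi(\cdot/t)/t$, $\psi_0=\delta$ and $\Psi_h=\otimes_i\psi_{h_i}$. The following facts will be used.

1. **Convolution**: the convolution of atoms of shapes $h$ and $h'$ is an atom whose shape is their coordinatewise maximum. If either shape is $\alpha$-admissible, so is the maximum.
2. **Domination**: an atom of shape $h$ is bounded in absolute value by $C\Psi_{Ch}$, which is a nonnegative atom of shape $h$.
3. **Peano's formula**: let $e$ be a signed measure on $[-t,t]$ that annihilates polynomials of degree less than $r$, where $r\ge1$. Then $e*g=P*g^{(r)}$, where $P(x)=\int_{y\le x}(x-y)^{r-1}e(dy)/(r-1)!$ is supported in $[-t,t]$ and $|P|\le(2t)^{r-1}\|e\|$.

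Each use of the first two facts enlarges $C$. They are applied only a bounded number of times in succession.

A *null term* for $\alpha$ is a product $\otimes_ie_i$ with $e_i=\delta$ for $i\notin S(\alpha)$ and the following property. There are $t_i\in(0,1]$ with $t^\alpha\le C\theta_\alpha$ such that, for $i\in S(\alpha)$, the measure $e_i$ is supported in $[-Ct_i,Ct_i]$, has norm at most $C$, and annihilates polynomials of degree less than $\alpha_i$.

**Lemma 1** *For each $\alpha\in A$ there are kernels $K_\alpha$ and $G_\alpha$, each a sum of $\lesssim1$ atoms of $\alpha$-admissible shapes, such that $\delta-K_\alpha$ and $G_\alpha$ are sums of $\lesssim1$ null terms for $\alpha$, and*
$$|g-K_\alpha*g|\le G_\alpha*g\qquad\text{whenever }s_\alpha\partial^\alpha g\ge0 .$$

**Proof.** Take a smooth $\varphi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\max_i\alpha_i$. Write $\varphi_t=\varphi(\cdot/t)/t$ and define
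$$e_0=\varphi,\qquad e_l=\varphi_{2^{-l}}-\varphi_{2^{1-l}}\quad(1\le l\le m),\qquad e_{m+1}=\delta-\varphi_{2^{-m}}.$$
These sum to $\delta$. For $l\ge1$, the measure $e_l$ is supported in $[-2^{1-l},2^{1-l}]$ and annihilates polynomials of degree at most $\max_i\alpha_i$.

Let $S=S(\alpha)$. For $l\in\{0,\dots,m+1\}^S$, let $E_l$ be the product of $e_{l_i}$ in the coordinates $i\in S$ and $\delta$ in the others. The $E_l$ sum to the point mass in $\mathbb R^d$. Call $l$ *retained* if some $l_i=0$ or if $2^{-\alpha\cdot l}\ge\theta_\alpha$. Let $K_\alpha$ be the sum of the retained $E_l$.

If $l_i=0$, then $E_l$ is a sum of at most $2^d$ atoms with $h_i=1$. If $2^{-\alpha\cdot l}\ge\theta_\alpha$, then all $l_i<m$ and $E_l$ is an atom with scales $2^{-l_i}$ on $S$. In both cases the shapes are $\alpha$-admissible. Every $E_l$ that is not retained is a null term.

Suppose that $l$ is not retained. Lower its entries one unit at a time until a retained vector $l'$ is first reached. Put $t_i=2^{-l_i'}$ on $S$ and $t_i=0$ elsewhere. Then $t$ is $\alpha$-admissible. Also $t^\alpha\le C\theta_\alpha$, because the preceding vector was not retained.

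The Peano kernel of order $\alpha_i$ of $e_{l_i}$ is supported in $[-2t_i,2t_i]$. Since $\alpha_i\ge1$ and $t_i\ge2^{-l_i}$, it is bounded by $C2^{-l_i(\alpha_i-1)}\le Ct_i^{\alpha_i-1}$. Its absolute value is thus at most $Ct_i^{\alpha_i}\psi_{t_i}$, and
$$|E_l*g|\le Ct^\alpha\,\Psi_t*|\partial^\alpha g|=\big(Cs_\alpha t^\alpha\partial^\alpha\Psi_t\big)*g .$$
The kernel in parentheses is both an atom of shape $t$ and a null term. Let $G_\alpha$ be the sum of these kernels over all $l$ that are not retained. ■

Write $K^\lambda=\lambda^{-d}K(\cdot/\lambda)$. Let $\Phi=\sum_h\Psi_{Ch}$, with $C$ large enough, where the sum runs over the admissible shapes with the scales listed above. Since the system is anchored, every admissible shape has all $h_i\ge1/n$. Hence
$$\|\Phi\|_1\lesssim1,\qquad\|\Phi\|_\infty\lesssim1/v(\theta),\qquad\|\nabla\Phi\|_1\lesssim n. \tag{7}$$

**Lemma 2** *There are smooth kernels $U$ and $V$ with $|U|+|V|\lesssim\Phi$ and $\|\nabla U\|_1+\|\nabla V\|_1\lesssim n$ such that the following hold for $G=U-V$ and every smooth $g$ that obeys the restrictions.*

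*(a) $V*g\le g\le U*g$.*

*(b) $G*g\lesssim\sum_\alpha\mu_\alpha*|\partial^\alpha g|$, where $\mu_\alpha$ is a fixed nonnegative measure of mass at most $\theta_\alpha$.*

*(c) $G*g\lesssim\Phi*G*g$.*

*(d) $\|\Phi*G^\lambda\|_1\lesssim\lambda$ for $0<\lambda\le1$.*

**Proof.** Start with $U=V=\delta$. For each $\alpha\in A$ in turn, make the replacements
$$U\leftarrow U*K_\alpha+\bar U*G_\alpha,\qquad V\leftarrow V*K_\alpha-\bar V*G_\alpha,$$
where a bar means that every atom is replaced by its dominating atom. By Lemma 1, each replacement can only raise $U*g$ and lower $V*g$. This proves (a).

After the step for $\alpha$ all atoms have $\alpha$-admissible shapes, and later steps preserve this. The final kernels are therefore sums of $\lesssim1$ atoms of admissible shapes. This gives the bounds on $U$, $V$ and their gradients.

Each replacement changes $U$ and $V$ by $\lesssim1$ terms of the form $\nu*e$, where $\|\nu\|\le C$ and $e$ is a null term. So $G$ is a sum of $\lesssim1$ such terms, and Peano's formula gives (b).

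For (c), use $0\le g-V*g\le G*g$ in the identity
$$G*g=V*(G*g)+G*(g-V*g).$$
The right side is at most $(|V|+|G|)*(G*g)$.

For (d), let $h$ be admissible and let $e$ be a null term for $\alpha$ with scales $t_i$. Peano's formula gives
$$\|\Psi_{Ch}*e^\lambda\|_1\le C\prod_{i\in S(\alpha)}\min\{1,(\lambda t_i/h_i)^{\alpha_i}\}.$$
If $h_i=1$ for some $i\in S(\alpha)$, that factor is at most $\lambda$. Otherwise $h^\alpha\ge\theta_\alpha$, and the product is at most $\lambda t^\alpha/h^\alpha\le C\lambda$. Summing over $h$ and over the terms of $G$ proves (d). ■

Dilations preserve the restrictions. Parts (a) to (c) therefore remain true when all kernels are dilated by a common factor $\lambda\le1$.

## B Proofs and Technical Notes

### B.1 Proof of Theorem 1

Approximating $f$ on $\{x,X_1,\dots,X_n\}$ by members of $\mathcal F_0$ shows that
$$\pm f(x)\le w_Q^\pm\cdot f(X)+b_Q^\pm\qquad\text{for }x\in Q. \tag{8}$$
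Each selected vector $w$ depends only on $X$. Thus $P(|w\cdot\varepsilon|>z\|w\|\mid X)\le2e^{-z^2/2\sigma^2}=\gamma/K_n$. Outside the union of these $K_n$ events, all the limits (6) are correct. ■

### B.2 From kernels to sample weights

The next lemma concerns $B=[1/4,3/4]^d$ and $B^*=(0,1)^d$. Constants may now depend on $c$ as well.

**Lemma 3** *Let the system be anchored and fix $c>0$. Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with a density $p$ on $(0,1)^d$ that satisfies $np\ge N$ there. Suppose that $\theta_\alpha\in[1/n,\infty)$ and $Nv(\theta)\ge n^c$. If $n\ge n_0(d,A,c)$, then with probability at least $1-1/n$ there is a rule for $B$ such that:*

*(a) $\|w_Q^\pm\|\lesssim(Nv(\theta))^{-1/2}$ and $b_Q^\pm\le1/n$ for all $Q$;*

*(b) for every $g\in\mathcal F_0$, the step function $H_g$ equal to $\max\{(w_Q^++w_Q^-)\cdot g(X),0\}$ on $Q$ satisfies*
$$\|H_g\|_{L^q(B)}\lesssim\frac1n+\sum_{\alpha\in A}\theta_\alpha\|\partial^\alpha g\|_{L^q([1/10,\,9/10]^d)},\qquad q=1,\infty .$$

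**Proof.** Let $\lambda=\ell^{-\kappa}$, where $\kappa\ge2$ is chosen in Step 3. Until that choice, the constants in $\lesssim$ do not depend on $\kappa$. In this proof $U,V,G,\Phi$ denote the kernels of Appendix A dilated by $\lambda$, and $\tilde V,\tilde G,\tilde\Phi$ denote those dilated by $\lambda^2$. Put $D=\lambda^{-2d}/v(\theta)$. By (7) and Lemma 2(d),
$$\|\Phi\|_\infty+\|\tilde\Phi\|_\infty\lesssim D,\qquad\|\Phi*\tilde G\|_1\lesssim\lambda,\qquad D/N\le\ell^{2d\kappa}n^{-c}. \tag{9}$$
Note also that $N\le n$.

Write $Kg=K*g$, $\nu g=\int g\,d\nu$ and $(\nu K)g=\nu(Kg)$. Let $\Lambda$ be Lebesgue measure, and identify an absolutely continuous measure with its density.

Say that a nonnegative kernel $T(x,dy)$ has *size* at most $s$ if $T1\le s$ and $\Lambda T\le s\Lambda$. Such a kernel multiplies supremum norms, $L^1$ norms and total variation norms by at most $s$. Sizes are subadditive and submultiplicative.

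*Step 1: batches.* Let $R=\lceil(6d+18)/c\rceil$ and $M=\lceil2\log_2n\rceil$. Form $RM$ disjoint batches of $n_1=\lfloor n/(RM)\rfloor$ observations. With a batch associate the measure
$$\xi=\frac1{n_1}\sum_{j\text{ in the batch}}\frac{1\{X_j\in(0,1)^d\}}{p(X_j)}\,\delta_{X_j}.$$
Its mean is $\Lambda$ on the cube, and each summand has mass $\lesssim1/N$.

For each shape $h$ appearing in $\Phi$ and each $\lambda'\in\{\lambda,\lambda^2\}$, tile $\mathbb R^d$ by boxes with sides $\lambda'h_i$. Call the batch *good* if $\xi$ gives every tile at most twice its volume. Each tile has volume at least $1/D$. By (9) and Chernoff's inequality, a given tile fails with probability at most $\exp(-n^{c/2})$ for large $n$. At most $n^C$ tiles meet the cube. So all batches are good with probability at least $1-n^{-2}$.

For a good batch, $\Phi*\xi\lesssim1$ and $\tilde\Phi*\xi\lesssim1$ everywhere. Therefore
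$$T(x,dy)=\Big[\int\Phi(x-x')\tilde\Phi(x'-y)\,(\Lambda+\xi)(dx')\Big]dy$$
has size $\lesssim1$. Let $T_0$ be convolution with $|\Phi*\tilde G|$. Its size is $\lesssim\lambda$.

*Step 2: one correction.* Let $\nu=\nu_+-\nu_-$ be a signed measure supported in $[1/5,4/5]^d$, and take one batch. Put
$$u=\nu_+U-\nu_-V,\qquad\bar u=C\ell^C|\nu|\Phi,\qquad\zeta=\Lambda-\xi,$$
with $C$ so large that $|u|\le\bar u$. Define three measures:
$$\omega=u\xi,\qquad\rho=2\bar u\tilde G,\qquad\nu^\sharp=(u\zeta)\tilde V-(\bar u\zeta)\tilde G .$$
Here $u\xi$ has density $u$ with respect to $\xi$. Thus $\omega$ is a vector of weights $w$ on the batch.

For $g\in\mathcal F_0$, Lemma 2(a) gives $0\le(u-\nu)g\le|\nu|Gg$. Direct substitution gives
$$(\omega+\rho+\nu^\sharp-u)g=\int\bar u\,(\tilde Gg)\,d(\Lambda+\xi)-\int u\,(g-\tilde Vg)\,d\zeta .$$
Since $0\le g-\tilde Vg\le\tilde Gg$, the right side lies between zero and twice its first integral.

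Let $\Gamma g$ equal $Gg+\tilde Gg$ on $[1/8,7/8]^d$ and zero elsewhere, so that $0\le\Gamma g\lesssim1$. Applying Lemma 2(c) to $\tilde Gg$, we obtain
$$0\le(\omega+\rho+\nu^\sharp-\nu)g\lesssim|\nu|(\mathrm{Id}+T)\Gamma g . \tag{10}$$
The definitions also give
$$|\nu^\sharp|\lesssim|\nu|T,\qquad|\rho|\lesssim|\nu|T_0 . \tag{11}$$
For a good batch,
$$\|w\|^2\lesssim N^{-1}\|\bar u\|_\infty\int\bar u\,d\xi\lesssim\|\nu\|^2D/N . \tag{12}$$

Finally, suppose that $\nu$ is fixed before the batch is drawn. At each point, the density of $\nu^\sharp$ is then a centered sum of independent variables. Integrating its variance and using $\|\tilde\Phi\|_2^2\lesssim D$ gives the first of the bounds
$$E\|\nu^\sharp\|_2^2\lesssim\frac DN\|\bar u\|_2^2,\qquad\|\bar u\|_2^2\lesssim\min\{\|\nu\|_2^2,\ D\|\nu\|^2\}. \tag{13}$$
The second is Young's inequality. Neither requires the batch to be good.

*Step 3: iteration.* Fix a cell $Q$ with center $x$. Let $\nu_0=\delta_xU$ for the upper limit and $\nu_0=-\delta_xV$ for the lower limit. Carry out $M$ rounds.

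Round $i$ starts from $\nu_{i-1}$ and performs $R$ corrections, each with a fresh batch. The output $\nu^\sharp$ of one correction is the input of the next. The last output is set aside and called $\eta_i$. The sum of the $R$ measures $\rho$ is $\nu_i$. The batches are used in the same order for all cells and both signs.

Each correction enlarges supports by at most $C\lambda$, and $RM\lambda\to0$. For large $n$ all measures therefore stay in $[1/5,4/5]^d$.

If the batches of round $i$ are good, (11) gives $|\nu_i|\le|\nu_{i-1}|P_i$. The kernel $P_i$ does not depend on the cell or the sign. It is $C\ell^C$ times a sum of $R$ products, each made of fewer than $R$ kernels $T$ followed by $T_0$. Its size is thus at most $C\ell^C\lambda$, with $C$ independent of $\kappa$. Now fix $\kappa$ so that this size is at most $1/2$ for large $n$. Then $\|\nu_i\|\lesssim2^{-i}$ as long as the batches are good.

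Condition on the rounds before round $i$, and suppose that their batches are good. Applying (13) $R$ times and using (9) gives, for large $n$,
$$E\|\eta_i\|^2\le E\|\eta_i\|_2^2\le n^{2-cR/2}\le n^{-3d-7}.$$
There are $2Mn^{3d}$ such measures. By Markov's inequality and Step 1, with probability at least $1-1/n$ all batches are good and all $\|\eta_i\|\le n^{-2}$. Assume this from now on.

*Step 4: the rule.* Let $w_Q^\pm$ collect the weights from all $RM$ corrections. By (12), $\|w_Q^\pm\|^2\lesssim D/N\lesssim1/(Nv(\theta))$. Summing (10) over the corrections and using (11) gives
$$0\le w_Q^\pm\cdot g(X)+\Big(\nu_M+\sum_i\eta_i\Big)g-\nu_0g\lesssim(\Phi T^*\Gamma g)(x). \tag{14}$$
Here $T^*$ has size $\lesssim1$ and does not depend on $Q$ or $g$. Since $|g|\le1$, the term involving $\nu_M$ and the $\eta_i$ is $\lesssim n^{-2}$ in absolute value.

Cells have diameter at most $Cn^{-3}$. By the gradient bounds in (7) and Lemma 2, the functions $Ug$, $Vg$ and $\Phi T^*\Gamma g$ oscillate by $\lesssim n^{-2}$ on $Q$. The left inequality in (14), together with $Vg\le g\le Ug$, now gives $b_Q^\pm\le1/n$ for large $n$. This proves (a).

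Adding the right inequalities in (14) for the two signs gives
$$H_g\lesssim\Gamma g+\Phi T^*\Gamma g+1/n\qquad\text{on }B.$$
Part (b) follows from the size of $T^*$ and Lemma 2(b). ■

### B.3 Proof of Theorem 3

Multiplicative constants may now depend on the quantities listed in the theorem. The powers of $\ell$ still depend only on $d$ and $A$. Since $\hat\Delta\le2$, it suffices to consider large $n$. Note that $z\lesssim1$.

With probability at least $1-1/n$, every selected vector satisfies $|w\cdot\varepsilon|\le2z\|w\|$. By (8), $W_f(Q)\ge z(\|w_Q^+\|+\|w_Q^-\|)$. On this event, therefore, $\hat\Delta\le3W_f(Q)$ on $Q$ for every selected rule. It remains to bound the infima of the criteria.

For $B\in\mathcal B_n$, map $B^*$ onto the unit cube by an increasing affine change of each coordinate. The restrictions are preserved, and bounds on derivatives do not increase. The transformed sample satisfies the density condition of Lemma 3 with $N=p_0n|B|$. The lemma is applied below with $c=1/(3+\tau)$.

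**Part (a).** Let $\chi\ge0$ be smooth, compactly supported in the unit cube, and equal to one on $[1/10,9/10]^d$. For every $g\in\mathcal F_0$,
$$\int\chi\,|\partial^\alpha g|=\Big|\int g\,\partial^\alpha\chi\Big|\le C .$$

Suppose that $|B|\ge n^{-1/2}$. Set all $\theta_\alpha$ equal to $a=N^{-1/(2+\tau)}$. Then $Nv(\theta)=a^{-2}\ge n^c$ for large $n$. Lemma 3 with $q=1$ shows that $\inf J_0\lesssim a$ with probability at least $1-1/n$. For $f\in\mathcal F$, the average of $W_f(Q)$ over cells is at most $J_0$, by approximation at the sample points. Hence
$$E_f\int_B\hat\Delta\lesssim|B|\,(n|B|)^{-1/(2+\tau)}\le n^{-1/(2+\tau)} .$$

Cover $(0,1)$ by the intervals $[2^{-l},2^{1-l}]$, $l\ge2$, and their reflections about $1/2$. Cover the cube by products of these intervals. There are $\lesssim1$ products of volume at least $n^{-1/2}$, and they belong to $\mathcal B_n$. The others have total volume $\lesssim n^{-1/2}$. Summing proves (a).

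**Part (b).** Cover $\Omega$ by finitely many dyadic boxes $B$ with $B^*\subset O$. They belong to $\mathcal B_n$ for large $n$. The finite differences of $f$ inherit their signs from $\mathcal F_0$, so the restriction of $f$ to $B^*$ lies in $\mathcal F_0(B^*)$.

Let $L'_\alpha$ be the least power of two that is at least $\max(L_\alpha,1/n)$. Put $a=2r_N(L')$ and $\theta=a/L'$. By (3), the remark following it, and (5),
$$a\le Cr_n(L)\qquad\text{and}\qquad N^{-1/2}\le a\le Cn^{-1/(2+\tau)}.$$
For large $n$ we thus have $a<1$ and $\theta_\alpha\ge1/n$, and (2) gives $Nv(\theta)>a^{-2}\ge n^c$. Lemma 3 with $q=\infty$ shows that, with probability at least $1-1/n$,
$$\inf J_{L'}\lesssim(Nv(\theta))^{-1/2}+\sum_\alpha\theta_\alpha L'_\alpha+1/n\lesssim a .$$
This proves (b). ■

### B.4 Proof of Theorem 4

Let $a=r_n(L)/2$. By (2) there is an $h\in(0,1]^d$, admissible for $a/L$, with $na^2h_1\cdots h_d\le1$. Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Define
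$$\beta(y)=c_1a\prod_{i:\,h_i<1}\chi\big((y_i-x_i)/h_i\big).$$
If $h_i=1$ for some $i\in S(\alpha)$, then $\partial^\alpha\beta=0$. Otherwise $|\partial^\alpha\beta|\le Cc_1a/h^\alpha\le Cc_1L_\alpha$. Thus $f+\beta\in\mathcal F_0$ for small $c_1$.

The Kullback–Leibler divergence between the laws of the sample under $f$ and $f+\beta$ is
$$\frac n{2\sigma^2}\int\beta^2p\le\frac{p_1c_1^2}{2\sigma^2}.$$
By Pinsker's inequality, their total variation distance is at most $(1-2\gamma)/2$ for small $c_1$. Under $f$, an honest interval then contains both $f(x)$ and $f(x)+c_1a$ with probability at least $(1-2\gamma)/2$. This proves (a).

For (b), take $f(y)=\sum_{\alpha\in A}s_\alpha t^{|\alpha|}y^\alpha/\alpha!$ with $t>0$ small. Then $|f|\le1/2$ and $s_\alpha\partial^\alpha f=t^{|\alpha|}(1+O(t))$. All $L_\alpha$ can therefore be taken to be positive constants, and $a\ge cn^{-1/(2+\tau)}$ by (3) and (5).

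Divide the $i$-th side of the cube into $\lfloor1/h_i\rfloor$ equal parts, and center a copy of $\beta$ in each resulting box. There are at least $2^{-d}/(h_1\cdots h_d)$ copies. They have disjoint supports, and each has $L^1$ norm at least $ca\,h_1\cdots h_d$. Adding any subset of them to $f$ gives a member of $\mathcal F_0$. Subsets that differ in one bump give laws at total variation distance at most $1/2$.

By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), for any procedure there is a subset at which the expected fraction of misclassified bumps is at least $1/4$. Classifying each bump by the nearer alternative in $L^1$ on its box shows that the maximal risk of $\hat f$ is at least $ca$. ■

### B.5 Proof of Theorem 2

The first claim follows from Theorem 3(a). Suppose that no $\alpha\in A$ has $S(\alpha)=\{i\}$. Then every shape whose other coordinates equal one is admissible, however small $h_i$ is. Hence $v\equiv0$ and $r_n\equiv1$. Apply Theorem 4(a) with $L=0$. ■

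### B.6 Proof of Proposition 1

With $\chi$ as in B.4, put
$$\beta(y)=c_12^{-J}\sum_{l=1}^J\chi\big(2^l(y_1-x_1)\big)\,\chi\big(2^{J-l}(y_2-x_2)\big).$$
At any point, at most one of the functions $\chi'(2^l\,\cdot)$, $l\in\mathbb Z$, is nonzero. So $\partial_1\beta$, $\partial_2\beta$ and $\partial_1\partial_2\beta$ are bounded by $Cc_1$, and $f+\beta\in\mathcal F_0$ for small $c_1$. Moreover,
$$\beta(x)=c_1J2^{-J},\qquad\int\beta^2\le c_1^22^{-3J}\sum_{l,l'}2^{-|l-l'|}\le3c_1^2J2^{-3J}.$$
Choose $J$ with $2^{3J}$ of order $n\log n$. Then $n\int\beta^2\le Cc_1^2$, and $\beta(x)$ has order $n^{-1/3}(\log n)^{2/3}$. The two-point argument of B.4 completes the proof. ■
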